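# Periodic Scheduling of Long Jobs with Harmonic Periods Is NP-Complete but Subexponential

Claude

*Autonomous unpublished manuscript*

**Keywords:** Periodic Scheduling, Harmonic Periods, Height-Divisible 2D Packing, Exponential Time Hypothesis.

**Abstract:** We consider non-preemptive strictly periodic scheduling of $n$ jobs with $r$ harmonic periods on one machine. Let $W$ be the time that the jobs of least period leave free in each of their periods. We ask what happens when all other jobs are longer than $W/3$, so that at most two of them share a row of the equivalent height-divisible 2D packing. Under this restriction, bin packing is solved by sorting. We prove that periodic scheduling, with periods written in binary, remains NP-complete, even if all period ratios are powers of two and these jobs have lengths arbitrarily close to $W/2$. We then solve the restricted problem exactly in time $n^{O(\min(r,\sqrt n))}$, up to a factor polynomial in the input length. Under the Exponential Time Hypothesis, time $2^{o(\sqrt n)}$ is impossible. These results complete the classification of the problem for every fixed open range of processing times relative to $W$.

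## 1 INTRODUCTION AND RELATED WORK

A time-triggered network transmits each message at fixed intervals, following a table computed in advance. Computing the table is a Periodic Scheduling Problem ($PSP$). In automotive and avionics systems, the periods are commonly harmonic, meaning that each divides the next (Lukasiewycz et al., 2009; Eisenbrand et al., 2010). Throughout this paper, $PSP$ denotes the harmonic single-machine feasibility problem.

In (Hanen and Hanzálek, 2020) and (Grus et al., 2024), $PSP$ was shown to be equivalent to Height-Divisible 2D ($HD2D$) packing. In the experiments of the latter paper, the hardest instances were fully utilized and had few short jobs. This suggests a question: *how long must the jobs be before the problem becomes easy again?* For bin packing, one third of the capacity is enough. Above it, a bin holds at most two items, and an optimal pairing is found by sorting.

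$PSP$ is strongly NP-complete (Cai and Kong, 1996), already for two periods (Korst et al., 1996). The two-period case is bin packing, so this hardness needs three or more items in a bin. For non-harmonic periods, even unit processing times give a strongly NP-complete problem (Kobayashi et al., 2026), but that case is easy for harmonic periods. Neither result answers our question.

On the positive side, divisible sizes simplify many packing problems (Coffman et al., 1987). In (Korst et al., 1996), a polynomial algorithm was given for periods and processing times drawn from one harmonic set. It was recently extended to two separate harmonic sets in (Hanen et al., 2026), where the authors also give an example in which height divisibility forces a wider bin. Approximation algorithms for minimizing the number of machines appear in (Eisenbrand et al., 2010). We know of no earlier hardness result or subexponential algorithm for the case of two jobs per row.

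Our proofs use several existing ideas. The reduction starts from grid-embedded satisfiability (Lichtenstein, 1982; de Berg et al., 2018) and passes through a variant of constraint logic (Hearn and Demaine, 2009). The algorithm turns the heuristic dummy rectangles of (Grus et al., 2024) into the states of an exact method. It cuts the instance at thin levels, in the spirit of (Lipton and Tarjan, 1979).

Our contributions are as follows, where an instance is *long* if the restriction in the abstract holds:

- We prove that $PSP$ is NP-complete on long instances and, under the Exponential Time Hypothesis (ETH), has no $2^{o(\sqrt n)}$ algorithm on them. See Section 4.
- We solve long instances in time $n^{O(\min(r,\sqrt n))}$, up to a polynomial factor. This is polynomial for any fixed number of periods. In terms of $n$, it matches the lower bound up to a logarithm in the exponent. See Section 5.
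- We classify $PSP$ for every fixed open range of relative processing times. See Section 6.

## 2 PROBLEM DEFINITION

An instance $I$ lists jobs $J_1,\dots,J_n$. Job $J_i$ has a positive integer processing time $p_i$ and an integer period. The distinct periods are $T_0<\dots<T_{r-1}$, and each divides the next. Numbers are written in binary, and $|I|$ is the input length. Consecutive occurrences of a job must start exactly one period apart, and no two occurrences may overlap. The utilization $U$ is the sum, over all jobs, of processing time divided by period.

Set $w=T_0$, $H_k=T_{r-1}/T_k$ and $H=H_0$. A job $J_i$ with period $T_k$ is represented by a rectangle of width $p_i$ and height $h_i=H_k$. A packing is *height-divisible* if the vertical coordinate of each rectangle is a multiple of its height. We say that rectangles *fit* into given bins if they have such a packing. A *row* is a horizontal unit strip of a bin.

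We use two results of (Grus et al., 2024, Theorems 1 and 2):

- The instance is feasible if and only if its rectangles fit into a $w\times H$ bin. Schedules and packings are converted into each other by explicit formulas, computable in polynomial time.
- Every height-divisible packing can be made *canonical*: of two rectangles with different heights that share a row, the taller one is on the left.

In particular, $PSP$ is in NP. The rectangles of height $H$ can be placed at the left wall, leaving a bin of size $W\times H$, where

$$W=w-\sum_{i:\,h_i=H}p_i .$$

We call the remaining jobs and rectangles *ordinary*. We assume $W>0$ and $r\ge2$, as the other cases are trivial.

**Definition 1.** An instance is *long* if $p_i>W/3$ for every ordinary job.

For example, an instance is long whenever all its processing times exceed $w/4$.

We often use the following *stacking property*. If rectangles with harmonic heights are stacked from coordinate 0 in non-increasing order of height, each starts at a multiple of its height. Hence, if all their heights divide $h$, none of them straddles a multiple of $h$.

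## 3 PACKINGS WITH TWO RECTANGLES PER ROW

In this section, we describe packings of long instances without coordinates. For a set $X$ of rectangles, let $h(X)$ be its total height and $p(X)$ its largest width, with $p(\emptyset)=0$.

**Definition 2.** A *block* consists of two disjoint sets $L,R$ with $p(L)+p(R)\le W$. Its height is $\max(h(L),h(R))$. A *star* is a block in which one side is a single rectangle, the *center*, whose height equals that of the block.

**Lemma 1.** Let $X$ consist of rectangles wider than $W/3$, with harmonic heights dividing $h$. The following are equivalent:

1. $X$ fits into $t$ bins of size $W\times h$.
2. $X$ can be partitioned into stars of total height at most $th$.
3. $X$ can be partitioned into blocks of total height at most $th$.

*Proof.* In a height-divisible packing, the row sets of two rectangles are nested or disjoint. For each maximal row set, choose a rectangle occupying it as a center. No row holds three rectangles, so the other rectangles in these rows have disjoint row sets. This gives stars whose total height is the number of occupied rows.

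Conversely, stack the stars by non-increasing height, and stack the other side of each star beside its center in the same way. By the stacking property, cutting at the multiples of $h$ gives the required packing. Thus 1 and 2 are equivalent.

Clearly, 2 implies 3. Given a block, take its tallest rectangle, say from $L$, as a center. Attach rectangles of $R$ by non-increasing height until their total equals the center's height or $R$ is exhausted. The stacking property excludes overshooting. In either case, removing this star lowers the height of the block by exactly the center's height. Repeating this shows that 3 implies 2. ∎

## 4 NP-COMPLETENESS OF LONG INSTANCES

**Theorem 1.** Fix a rational $\varepsilon\in(0,1/6)$. $PSP$ is NP-complete on the long instances with all of the following properties:

- Every period is $w$ times a power of two, and exactly one job has period $w$.
- Every ordinary job satisfies $|p_i-W/2|\le\varepsilon W$, and $U\ge1-\varepsilon$.
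- The rectangles can be packed into the bin if height divisibility is not required.

Unless ETH fails, these instances cannot be decided in time $2^{o(\sqrt n+r+w)}|I|^{O(1)}$.

We first express satisfiability as an edge assignment problem, and packing as a problem on a line. We then encode the former in the latter. One dimension of the plane is represented by processing times and the other by periods.

### 4.1 Edge Assignment on a Diagonal Grid

Consider a graph whose vertices are points $(i,k)\in\{1,\dots,m\}^2$ with $i+k$ even, and whose edges each join some $(i,k)$ to $(i\pm1,k+1)$. Vertex $(i,k)$ lies in *column* $i$ and *layer* $k$. Its *upper* edges lead to layer $k-1$ and its *lower* edges to layer $k+1$.

A *junction* is a vertex with two upper edges. A vertex is *special* unless it has exactly two edges and they are collinear. Each vertex $v$ has a threshold $\theta_v\in\{1,2\}$. We call the graph a *diagram* if:

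- **(D1)** A vertex with two lower edges has no upper edge, and only junctions may have threshold 2.
- **(D2)** Any two special vertices differ by at least 4 in some coordinate.

An *assignment* gives each edge to one of its endpoints. It is *good* if every vertex $v$ receives at least $\theta_v$ upper edges or at least one lower edge.

We use the Grid Embedded SAT construction of (de Berg et al., 2018). From a 3-CNF formula with $\nu$ variables and clauses, it computes in polynomial time an equisatisfiable formula with at most three literals per clause and at most three occurrences per variable. It also draws the incidence graph in an $O(\nu)\times O(\nu)$ square grid, with edges represented by internally disjoint grid paths.

**Lemma 2.** From a 3-CNF formula with $\nu$ variables and clauses, one can construct in polynomial time a diagram with $m=O(\nu)$ that has a good assignment if and only if the formula is satisfiable.

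*Proof.* Take the drawing above. Repeatedly delete variables that do not occur with both signs, together with their clauses.

At each vertex of degree three, designate two edges: any two for a clause, and the two of equal sign for a variable. Enlarge the drawing so that each such vertex has its own square, containing only its three segments. Inside the square, reroute the designated edges to leave the vertex north and east, and the third edge to leave south. We may choose which designated edge goes north, so the cyclic order can be preserved and no crossing is needed. There are finitely many cases, so a constant enlargement suffices.

Enlarge by a further factor of 4, and make every grid point of the drawing a vertex. Apply the map $(x,y)\mapsto(x-y,-x-y)$ and a translation. Edges leaving north or east become upper edges. Give threshold 2 to variables of degree three and threshold 1 to all other vertices. Conditions (D1) and (D2) hold.

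A variable vertex is now satisfied exactly when it receives all edges of one of its two literals. Any other vertex is satisfied exactly when it receives an edge.

Given a satisfying truth assignment, give each edge on the path of a true literal to its endpoint nearer the clause. Give every other edge to its endpoint nearer the variable. This assignment is good.

Conversely, take a good assignment. For each variable, make false a literal all of whose edges the variable receives. Each clause receives an edge of some path. Every inner vertex of this path needs an edge, so all its edges are given toward the clause. Its literal is therefore true. ∎

### 4.2 Balancing Items on a Line

For $2\le j\le 2m+3$, let $g_j=8^{2m+3-j}$. A *pair* $[a,z]_j$ of *level* $j$ consists of a *left item* at integer position $a$ and a *right item* at integer position $z$. The pair and each of its items have height $g_j$. We allow $a>z$.

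A *balancing* moves each left item to an integer position at least $a$, and each right item to an integer position at most $z$. Afterwards, the left and right items at every position must have equal total height.

Example: one pair $[0,2]_j$ and seven pairs $[2,0]_{j+1}$ have no balancing. After adding $[2,5]_{j+1}$ they have one, with the eight small right items at 0 and the eight small left items at 2.

**Lemma 3.** Consider pairs with positions in $[0,M]$ whose total height $H$ is a power of 8 greater than $g_2$. Let $K>2M+1$ and $W=2K+2M+1$. Represent the items of $[a,z]_j$ by rectangles of height $g_j$, the left one of width $K+a$ and the right one of width $W-K-z$. These rectangles fit into a $W\times H$ bin if and only if a balancing exists.

*Proof.* All widths exceed $W/3$, and those of right items exceed $W/2$. A left item at $a$ and a right item at $z$ can share a row exactly when $a\le z$.

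In a balancing, the items moved to one position form a block. These blocks have total height $H$, so Lemma 1 gives a packing.

In a packing, each row holds at most one right item, hence exactly one. It then holds at most one left item, hence exactly one. So each star from the proof of Lemma 1 consists of a center and items of the opposite kind with the same total height. Moving every star to the position of its center gives a balancing. ∎

### 4.3 Pairs Associated with a Diagram

For a vertex $v$ in column $i$, set $c_v=20i$. Then *shift* both upper neighbors of each junction by moving their values $c_v$ by 10 toward the junction. By (D2), no vertex is shifted twice and no junction is shifted. The *box* of $v$ is $[c_v-3,c_v+3]$.

A vertex $v$ of layer $k$, with $c=c_v$, has the following pairs:

| Name | Number | Pair |
|---|---|---|
| top | 1 | $[c-3,c+3]_{2k}$ |
| filler | $7-\theta_v$ | $[c,c]_{2k+1}$ |
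| middle | 7 | $[c-1,c+1]_{2k+2}$ |
| reversed | 7 | $[c+1,c-1]_{2k+3}$ |
| spare | 1 or 0 | $[c-2,c-2]_{2k+3}$ or $[c+2,c+2]_{2k+3}$ |

The spare is placed on a side where $v$ has no lower edge. It is omitted only if $v$ has two lower edges.

An edge between $u$ in layer $k-1$ and $v$ in layer $k$ has one pair. It is $[c_u+1,c_v-3]_{2k+1}$ if $c_u<c_v$, and $[c_v+3,c_u-1]_{2k+1}$ otherwise.

The middle, reversed and spare pairs of $v$ have total height at most $g_{2k+1}$. Hence all its pairs except the top have total height at most

$$g_{2k}-\theta_v\,g_{2k+1},\tag{1}$$

with equality when the spare is present. Intuitively, the reversed pairs must be absorbed by the top pair or by a middle pair. The top pair lacks $\theta_v$ upper edges to do this, and a middle pair lacks one lower edge.

The total height $G$ of all pairs is $O(m)\,g_2$. Let $H$ be the least power of 8 exceeding $\max(G,g_2)$. Write $H-G$ greedily as a sum of $O(m)$ numbers $g_j$, and add a *padding* pair $[0,0]_j$ for each. All other positions lie in $[17,20m+3]$.

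**Lemma 4.** If the diagram has a good assignment, the pairs have a balancing.

*Proof.* Suppose $v$ receives $\theta_v$ upper edges. By (D1), its spare is present. The pairs of these edges and the non-top pairs of $v$ have total height $g_{2k}$, by (1). Move their right items to $c-3$ and their left items to $c+3$. They balance the two items of the top pair.

Otherwise, $v$ receives a lower edge. Take its pair and the seven reversed pairs of $v$. Move their right items to $c-1$ and their left items to $c+1$. They balance the two items of one middle pair.

All these moves are allowed, and no pair is used twice. Every unused pair has $a\le z$, so both its items can be placed at $a$. ∎

For the converse, we must control every way in which items of different vertices could cooperate. We start with the geometry.

*Band* $k$ is the subgraph on layers $k-1$ and $k$. It has at most one vertex per column. By (D2), its components are paths with at most two edges. In band $k$, the *reach* of a junction $u$ of layer $k-1$ is $[c_u-13,c_u+13]$. The reach of any other vertex is its box. A pair $[a,z]_j$ *meets* an interval $(y,y')$ if $a<y'$ and $z>y$.

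**Lemma 5.** For every $k$:

(a) The reaches in band $k$ are ordered as their columns and lie at least 4 apart.

(b) The reaches of one component of band $k$ lie in an interval of length 46.

(c) Consider the pairs of the vertices in layers greater than $k$ and of their upper edges. Those that meet a given interval of length at most 50 have total height less than $g_{2k+1}$.

*Proof.* (a) Call a vertex of the band *wide* if it is shifted or is a junction of layer $k-1$. The reach of a vertex in column $i$ is within 13 of $20i$ if the vertex is wide, and within 3 otherwise. Two wide vertices in adjacent columns would give two distinct junctions differing by at most 3 in both coordinates, contrary to (D2). So the distance between reaches is at least $20-13-3=4$.

(b) For a component with at most one edge, the bound is $13+20+13$. In a component with two edges, the inner vertex is special. By (D2), the ends are not junctions and can only be shifted inward. The bound is then $3+40+3$.

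(c) The pairs of a vertex $(i,l)$ and of its upper edges lie within 33 of $20i$. Within a layer, the values $20i$ are at least 40 apart. As $50+66<120$, at most three vertices per layer contribute. By (1), each contributes at most $2g_{2l}+g_{2l+1}=\frac{17}{8}g_{2l}$. The sum over $l>k$ is at most

$$3\cdot\tfrac{17}{8}\cdot\tfrac{64}{63}\,g_{2k+2}<8\,g_{2k+2}=g_{2k+1}.\qquad∎$$

### 4.4 Carries and Equivalence of the Two Problems

Fix a balancing. A *cut* is a point of $\mathbb Z+\frac12$. Let $\lambda_j(x)$ and $\rho_j(x)$ count the left and right items of level $j$ whose final positions are below the cut $x$. Set $D_j=\lambda_j-\rho_j$, and let $S_j$ be the same difference for the initial positions. The directions of movement give $D_j\le S_j$.

At an even level, only top and middle pairs contribute to $S_j$. At an odd level, only edge pairs contribute positively. Lemma 5(a) therefore gives $S_j\le7$ everywhere.

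Define integer *carries* by $C_1=0$ and $C_j=8C_{j-1}+D_j$. Since all positions are balanced,

$$g_jC_j=\sum_{i\le j}g_iD_i=-\sum_{i>j}g_iD_i.\tag{2}$$

The last expression is at least $-7\sum_{i>j}g_i>-g_j$. Thus, at every cut,

$$0\le C_j\le 8C_{j-1}+S_j.\tag{3}$$

For an integer $q$, write $\Delta f(q)=f(q+\frac12)-f(q-\frac12)$. The *rise* of $f$ on $(y,y')$ is $\sum_{y<q<y'}\max(\Delta f(q),0)$. The next lemma bounds the rise of a carry by the supply of smaller pairs nearby.

**Lemma 6.** Let $y<y'$ be cuts, and let $N_i$ be the number of pairs of level $i$ that meet $(y,y')$.

(a) At most $N_i-D_i(y')$ right items of level $i$ end in $(y,y')$.

(b) If $C_j(y')=0$, the rise of $C_j$ on $(y,y')$ is at most $\frac1{g_j}\sum_{i>j}g_iN_i$.

*Proof.* The number in (a) is $\rho_i(y')-\rho_i(y)=\lambda_i(y')-\rho_i(y)-D_i(y')$. Counting pairs of level $i$,

$$\lambda_i(y')-\rho_i(y)\le\#\{a<y'\}-\#\{z<y\}\le N_i.$$

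By (2), $g_j\Delta C_j(q)$ is at most the total height of the right items of levels greater than $j$ that end at $q$. By (a), $g_j$ times the rise is therefore at most

$$\sum_{i>j}g_i\bigl(N_i-D_i(y')\bigr)=\sum_{i>j}g_iN_i+g_jC_j(y').\qquad∎$$

**Lemma 7.** If the pairs have a balancing, the diagram has a good assignment.

*Proof.* Call a vertex $v$ of layer $k$ *active* if $C_{2k}$ is positive at some cut in its box. Define its *zone* as:

- $[c_v-1,c_v+1]$ if $v$ is inactive;
- $[c_v-13,c_v+13]$ if $v$ is an active junction;
- its box otherwise.

We prove the following statement by induction on $k\le m$:

$$A(k):\quad C_{2k+1}\text{ vanishes outside the zones of layer }k.$$

$A(0)$ holds because $C_1=0$. Let $1\le k\le m+1$ and assume $A(k-1)$. We first assign the edges of band $k$, and then prove $A(k)$ if $k\le m$. No interval considered below meets a padding pair.

The *sites* of band $k$ are the zones of layer $k-1$ and the boxes of the active vertices of layer $k$. Each lies in the reach of its vertex. The function $S_{2k}$ vanishes outside the zones of layer $k-1$ and the boxes of layer $k$. By (3), $A(k-1)$ and the definition of activity, $C_{2k}$ vanishes outside the sites.

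*Step 1: assigning the edges of band $k$.* Give demand $\theta_v$ to each active vertex $v$ of layer $k$, and demand 1 to each inactive vertex $u$ of layer $k-1$. All other demands are zero.

$C_{2k}$ is positive somewhere in the site of every vertex with positive demand. For $v$, this is the definition of activity. For $u$, we have $S_{2k+1}(c_u+\frac12)=-7$, so (3) forces $C_{2k}(c_u+\frac12)\ge1$.

Let $Q$ be a subpath of the band with $t$ vertices, all of positive demand. Let $d$ be its total demand, and let $e$ be the number of edges of the band incident to $Q$. Let $y,y'$ be the cuts immediately outside its leftmost and rightmost sites. Then $y'-y\le47$ and $C_{2k}(y')=0$. Since $C_{2k}$ is zero just before each site, its rise on $(y,y')$ is at least $t$.

By Lemma 5(a), the pairs of level greater than $2k$ that meet $(y,y')$ are among the following:

- the non-top pairs of each $v\in Q$ of layer $k$, of total height at most $g_{2k}-\theta_vg_{2k+1}$;
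- the reversed pairs of each $u\in Q$ of layer $k-1$, of total height $g_{2k}-g_{2k+1}$;
- the pairs of the $e$ edges, each of height $g_{2k+1}$;
- the pairs of Lemma 5(c), of total height less than $g_{2k+1}$.

The spare of such a vertex $u$ does not meet $(y,y')$. Indeed, $u$ has no lower edge on the side of its spare, so the interval ends on that side at distance $\frac32$ from $c_u$.

Lemma 6(b) now gives

$$t\,g_{2k}<t\,g_{2k}+(e-d+1)\,g_{2k+1},$$

and hence $e\ge d$. Any set of vertices with positive demand splits into such subpaths, no two of which share an incident edge. By Hall's theorem, the edges of band $k$ can be assigned so that all demands are met.

*Step 2: proving $A(k)$.* By (3), $C_{2k+1}$ vanishes outside the union of the sites and the intervals $[a,z]$ of the edge pairs of band $k$. Let $Z$ be a connected component of this union, and let $y,y'$ be the cuts immediately outside it. Then $y'-y\le47$ and $C_{2k+1}(y)=C_{2k+1}(y')=0$.

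Suppose $Z$ contains the box of an active junction $v$ of layer $k$. The upper neighbors of $v$ are centered at $c_v\pm10$, and their zones lie in their boxes. So $Z$ lies in the zone of $v$, and there is nothing to prove for $Z$.

Otherwise, let $Z$ contain the boxes of $t\ge0$ active vertices of layer $k$, none of them a junction. The middle, reversed and spare pairs of each have total height at most $g_{2k+1}$. Those of the other vertices of layer $k$ do not meet $(y,y')$, because $Z$ does not enter the interiors of their boxes. By Lemmas 5(c) and 6(b), the rise of $C_{2k+1}$ on $(y,y')$ is less than $t+1$, hence at most $t$.

Take one of these $t$ vertices, and let $x,x'$ be the cuts immediately outside its box. It has six fillers and at most one upper edge, so at most seven pairs of level $2k+1$ meet $(x,x')$. Also $C_{2k}(x)=C_{2k}(x')=0$. By activity, some position $q$ in the box has $\Delta C_{2k}(q)\ge1$. The number of right items of level $2k+1$ ending at $q$ is at least

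$$-\Delta D_{2k+1}(q)=8\Delta C_{2k}(q)-\Delta C_{2k+1}(q)\ge 8-\Delta C_{2k+1}(q).$$

By Lemma 6(a), it is at most $7-D_{2k+1}(x')=7-C_{2k+1}(x')$. Therefore

$$\Delta C_{2k+1}(q)\ge 1+C_{2k+1}(x').$$

This holds for all $t$ boxes, while the total rise is at most $t$. So $C_{2k+1}$ is zero immediately after each box and never increases outside the boxes. It is non-negative and starts at zero, so it vanishes in $Z$ outside these boxes. This proves $A(k)$.

Finally, combine the assignments of all bands. Every active vertex $v$ receives $\theta_v$ upper edges, and every inactive vertex receives a lower edge. ∎

**Proof of Theorem 1.** Given a formula with $\nu$ variables and clauses, construct its diagram and pairs. Apply Lemma 3 with $M=20m+3$ and $K=\lceil(2M+1)/\varepsilon\rceil$. Set $w=W+K$. Turn each rectangle of height $h$ into a job of period $wH/h$, and add one job of length $K$ and period $w$. By Lemmas 2, 3, 4 and 7, this instance is feasible exactly when the formula is satisfiable.

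All processing times lie in $[K,K+2M+1]$, as does $W/2$. The heights of all rectangles sum to $3H$, so $U\ge3K/w\ge1-\varepsilon$. This gives the first two properties.

At every cut, $\sum_jg_jS_j\ge0$, since the middle pairs of a vertex outweigh its reversed pairs. In the $W\times H$ bin, stack the left rectangles along the left wall by increasing $a$, and the right rectangles along the right wall by increasing $z$. The inequality gives $a\le z$ in each row, so they do not overlap. This is the third property.

Lastly, $n=O(\nu^2)$, while $r$, $w$ and $\log H$ are $O(\nu)$. The reduction is thus polynomial. An algorithm with the stated running time would solve 3-SAT in time $2^{o(\nu)}$, which ETH excludes (Impagliazzo et al., 2001). ∎

## 5 EXACT ALGORITHM

**Theorem 2.** A long instance can be decided, and a schedule constructed if one exists, in time $n^{O(\min(r,\sqrt n))}|I|^{O(1)}$.

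We first give a dynamic program for few heights. We then use dummy rectangles to split any long instance into parts with few heights.

### 5.1 Instances with Few Heights

Call a bin *full* if its width is $W$, and *narrow* if its width is at most $2W/3$.

**Lemma 8.** Consider rectangles wider than $W/3$, with at most $s\ge1$ distinct harmonic heights dividing $h$, and full or narrow bins of height $h$. Let $n'\ge2$ bound the total number of rectangles and bins. With $(n')^{O(s)}$ arithmetic operations, one can find a height-divisible packing or report that none exists.

*Proof.* A set $Y$ fits into a narrow bin exactly when $h(Y)\le h$ and $p(Y)$ is at most the bin's width. By Lemma 1, it suffices to distribute the rectangles among narrow bins and blocks so as to minimize the total height of the blocks.

Sort the rectangles of each height by width, and sort the narrow bins likewise. A state consists of one contiguous segment of each of these $s+1$ lists. There are three kinds of moves, in which prefixes and suffixes may be empty:

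1. Remove the first bin and a prefix of each rectangle segment, if these rectangles fit into that bin.
2. Remove the last bin and a suffix of each rectangle segment, under the same condition.
3. Remove prefixes with union $L$ and suffixes with union $R$, if $(L,R)$ is a non-empty block.

The third move costs the height of the block, and the others are free. There are $(n')^{O(s)}$ states and moves. Any path from the complete lists to the empty state gives a distribution of the same cost.

Conversely, take a distribution with blocks $(L_1,R_1),\dots,(L_b,R_b)$. Name them so that $p(L_i)\le p(R_i)$ and $p(L_1)\le\dots\le p(L_b)$. Regard $L_i$ and $R_i$ as containers of widths $p(L_i)$ and $W-p(L_i)$. The sequence $L_1,\dots,L_b,R_b,\dots,R_1$ is sorted by width. Merge the narrow bins into it.

For each height, redistribute the rectangles in sorted order, giving each container as many as it had. This keeps all total heights. It also respects the widths, since exchanging two rectangles that are out of order does so.

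Now empty the sequence from its ends. At each step, either one end is a narrow bin or the two ends form a block. This gives a path of the same cost, so a cheapest path solves the problem. ∎

### 5.2 Dummy Rectangles at Light Indices

Let $X_k$ be the set of rectangles of height less than $H_k$. Thus $X_0$ contains all ordinary rectangles and $X_{r-1}$ is empty. Set $\mu_k=h(X_k)/H_k$. Each rectangle contributes at most $\frac12+\frac14+\dots$ to the sum of these numbers, so

$$\sum_k\mu_k\le n.\tag{4}$$

Call an index $k\ge1$ *light* if $\mu_k\le\sqrt n$. The index $r-1$ is light. By (4), at most $\sqrt n$ positive indices are not light.

**Definition 3.** A *dummy set* for $k$ is a multiset of at most $2\sqrt n+1$ rectangles of height $H_k$. Each has width $W$, or the width $p_i\le2W/3$ of some ordinary rectangle. The set is *sufficient* if $X_k$ fits into bins with these shapes.

There are at most $(n+2)^{2\sqrt n+1}$ dummy sets for each $k$.

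**Lemma 9.** Let $k$ be light and $k'<k$, and consider full or narrow bins of height $H_{k'}$. Then $X_{k'}$ fits into them if and only if $(X_{k'}\setminus X_k)\cup\mathcal D$ does, for some sufficient dummy set $\mathcal D$ for $k$.

*Proof.* Each packed dummy starts at a multiple of $H_k$. Replacing the dummies by their contents therefore preserves height divisibility.

Conversely, take a canonical packing of $X_{k'}$ and cut the bins into strips of height $H_k$. In each strip, the rectangles of $X_k$ lie in the *sub-bin* to the right of all other rectangles. Every sub-bin is full or narrow, since all widths exceed $W/3$.

Let the *load* of a sub-bin be its number of occupied rows. Suppose two non-empty sub-bins have total load at most $H_k$. As in Lemma 1, decompose their contents into stars and restack all these stars in the wider sub-bin. Repeat this as long as possible.

At the end, all non-empty sub-bins but at most one have load greater than $H_k/2$. Their total load is at most $h(X_k)$, so there are at most $2\mu_k+1\le2\sqrt n+1$ of them. Replace the contents of each by one dummy. Its width is $W$ if the sub-bin is full, and the largest width of its contents otherwise. A narrow sub-bin holds at most one rectangle per row, so this dummy set is sufficient. ∎

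**Proof of Theorem 2.** Lemma 8, applied to $X_0$ and one full bin, gives the bound $n^{O(r)}$.

For the other bound, process the light indices in decreasing order and compute all their sufficient dummy sets. For $r-1$, every dummy set is sufficient. Let $k'<k$ be consecutive light indices. By Lemma 9, a dummy set for $k'$ is sufficient exactly when $(X_{k'}\setminus X_k)\cup\mathcal D$ fits into its shapes for some sufficient $\mathcal D$ for $k$. We test this by Lemma 8, trying all $\mathcal D$. A last round, with $k'=0$ and the single $W\times H$ bin, decides the instance.

Each test involves $O(n)$ rectangles and bins, and at most $k-k'\le\sqrt n+1$ heights. There are $n^{O(\sqrt n)}$ tests. Storing a witness for each sufficient set lets us recover the packing, and hence the schedule. ∎

Since $r\le1+\log_2H$, the algorithm is quasi-polynomial when the periods are written in unary. So Theorem 1 cannot be improved to strong NP-completeness unless every problem in NP has a quasi-polynomial algorithm.

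## 6 CLASSIFICATION BY PROCESSING TIMES

We can now answer the opening question. Cases (a) and (c) below follow from standard arguments. Case (b) is the new one, and it is the case in which $PSP$ and bin packing differ.

**Theorem 3.** Fix rationals $0<\alpha<\beta\le1$, and restrict $PSP$ to instances with $\alpha W<p_i<\beta W$ for all ordinary jobs. Let $F$ be the set of integers $q\ge2$ with $\alpha<1/q<\beta$.

(a) If $F=\emptyset$, the problem is solvable in polynomial time.

(b) If $F=\{2\}$, it is NP-complete. It is solvable in time $n^{O(\min(r,\sqrt n))}|I|^{O(1)}$, but not in time $2^{o(\sqrt n)}|I|^{O(1)}$ unless ETH fails.

(c) Otherwise, it is strongly NP-complete, even with two periods.

*Proof.* (a) For some $q\ge1$, all ordinary widths lie in $(W/(q+1),W/q)$. A row holds at most $q$ of them, so $h(X_0)\le qH$ is necessary. It is also sufficient: stack the rectangles by non-increasing height, cut at multiples of $H$, and place the pieces side by side.

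(b) Here $1/3\le\alpha<1/2<\beta$, so Theorems 1 and 2 apply.

(c) Take $q\in F$ with $q\ge3$. We reduce from 3-Partition (Garey and Johnson, 1979), with positive numbers $a_1,\dots,a_{3t}<B$ of sum $tB$ and $t\ge2$. Set $W=qK+(q-3)(B+1)+B$ and $w=W+1$. Create one unit job of period $w$. With period $tw$, create a job of length $K+a_i$ for each $i$, and $(q-3)t$ jobs of length $K+B+1$.

If $K$ is a large enough constant multiple of $B$, all ordinary lengths are in range and no row holds $q+1$ of them. Each of the $t$ rows must then hold exactly $q$. At most $q-3$ of these can have length $K+B+1$, so exactly $q-3$ do. Packings thus correspond to partitions of the $a_i$ into triples of sum $B$. ∎

Notice that the utilization in Theorem 1 cannot be raised to 1 unless P = NP. In a long instance with $U=1$, every row must be filled exactly. By Lemma 1, this is possible precisely when:

- no ordinary width exceeds $W$;
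- for each $0<p<W/2$, the ordinary rectangles of widths $p$ and $W-p$ have equal total heights;
- the ordinary rectangles of width $W/2$ split into two sets of equal total height.

The last condition is decided by repeatedly taking the tallest rectangle that does not exceed the remaining target. By the stacking property, any solution omitting that rectangle has a subset of equal height that can be exchanged for it. Fully utilized long instances are therefore solvable in polynomial time.

## 7 CONCLUSION

We showed that harmonic periods make $PSP$ NP-complete even when the corresponding bin packing problem is only a matter of pairing. For long instances, the best possible running time under ETH is $2^{\sqrt n}$, up to a logarithmic factor in the exponent. These instances are polynomially solvable for any fixed number of periods and at utilization exactly 1, although they are hard at utilizations arbitrarily close to 1.

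Two questions remain open. We do not know whether the logarithm in the exponent can be removed, or whether long instances can be solved in time $f(r)\,|I|^{O(1)}$. Under ETH, Theorem 1 excludes $f(r)=2^{o(r)}$.
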